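# Nonlinear Observability via Complex Singularities: Polynomial Networks in Which Only Symmetry Hides a Typical State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when symmetry is the only cause of unobservability in a nonlinear network. We study networks of scalar nodes $\dot x_i=c_ix_i^d+P_i(x)$, where $d\ge2$, $c_i\neq0$ and the $P_i$ are polynomials of degree less than $d$. The measurement is any polynomial map, and no coefficient is assumed generic. We first show that such a network is locally weakly observable at almost every state if and only if every node has a path to a measured node. We then add a condition on the leading interaction terms, which linear coupling satisfies whenever every node has an input. Under both conditions, the output determines almost every state exactly up to the symmetries that preserve the measurement. On strongly connected graphs, this gives a Galois correspondence between symmetry subgroups and the Koopman-invariant fields generated by nonconstant polynomials. For identical, diffusively coupled nodes on such graphs, it also gives the minimum number of sensors needed to recover almost every state.

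*Keywords:* Nonlinear observability; Koopman operator; Symmetry; Movable singularities

## 1. Introduction

The state of a network must usually be inferred from a few signals. Two things obviously prevent this. A node may have no influence on the sensors, or a symmetry may move the state without changing the signals. For linear networks there are further obstructions, such as repeated eigenvalues and eigenvectors that happen to vanish at the sensors [2].

For nonlinear networks, Liu, Slotine and Barabási [3] proposed reachability of the sensors as a test for observability. They observed that it is necessary and, in the absence of symmetries, usually sufficient in their examples; see also [4]. Whalen et al. [5] found numerically that rotations and reflections affect observability differently. Mesbahi, Bu and Mesbahi [1] studied this through the Koopman operator. Assuming that the state and the measurement admit eigenfunction expansions, they showed that a shared symmetry rules out observability, and they bounded the number of sensors from below by eigenvalue multiplicities. These results leave the converse open. If no symmetry is shared by the dynamics and the measurement, is the state determined?

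Most known sufficient conditions rely on genericity. The theorems of Aeyels [6] and Takens [7] perturb the measurement. Joly [8] proved observability from one cell for generic vector fields on a given graph, without symmetry constraints, and generic synchrony with identical cells is treated in [9]. Jaoui [10] proved strong minimality, which excludes nontrivial lower-dimensional algebraic factors, for generic algebraic vector fields of sufficiently high degree. Such results do not decide the question for a specified network with, say, identical cubic nodes and unit weights. Differential algebra [11,12] treats specified models, but one at a time.

Here we prove the converse, for almost every state, for a class of networks with arbitrary size and coefficients. Each node is scalar, and its equation has a single term of top degree, $c_ix_i^d$ with $d\ge2$. For every polynomial measurement, reachability is then equivalent to local observability at almost every state (Theorem 1). Under a further condition on the leading interaction terms, the output identifies the network among those of the same degree with no more nodes (Theorem 2). It also determines almost every state up to symmetry (Theorem 3). The examples show that the exceptional states cannot be removed.

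Our approach is to continue large solutions to complex time, where each node blows up at its own instant. Going around the blow-up time of one node shifts the blow-up times of the nodes that it drives. We use this to show that every blow-up is visible in the output, and that the shifts determine the coefficients. The idea of reading a network from the complex singularities of its output is due to Fefferman [13], for feedforward networks; see [14] for the observability of recurrent networks with inputs. The scaling that we use goes back to Painlevé [15], and monodromy in complex time was used by Ziglin [16] to exclude first integrals.

§2 sets up the problem and describes large solutions. §3 proves the reachability criterion, and §4 proves the results on symmetry and sensor counts. Examples follow in §5, and §6 lists what remains open.

## 2. Preliminaries

Coefficients and states are complex unless we say otherwise. *Almost every* means outside a proper algebraic subset; such a subset meets $\mathbb R^n$ in a closed set of measure zero. We write $e_i$ for the unit vectors, $x^\kappa=\prod x_i^{\kappa_i}$ and $|\kappa|=\sum\kappa_i$.

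### 2.1 Networks and Symmetries

A *network of degree $d\geq 2$* is a system

$$\dot x_i=F_i(x)=c_ix_i^d+P_i(x)\quad(1\le i\le n),\qquad y=h(x),\tag{1}$$

where $c_i\ne0$, the $P_i$ are polynomials of degree less than $d$, and $h$ is a polynomial map. Its graph has an edge $l\to i$, for $l\ne i$, when $F_i$ depends on $x_l$. Node $l$ is *measured* if $h$ depends on $x_l$. The *interaction* at node $i$ is the sum of the terms of $F_i$ that contain a variable other than $x_i$. We use two conditions.

**(A1)** Every node is measured or has a directed path to a measured node.

**(A2)** All interactions have the same degree $k\ge1$. At each node $i$, the part of degree $k$ is $x_i^{\chi_i}$ times a polynomial in the other variables, where $\chi_i\in\{0,1\}$.

If every node has an input, (A2) holds for linear coupling, including diffusive coupling. It also holds for couplings $\sum_{l\ne i} w_{il}\phi(x_l)$ and $x_i\sum_{l\ne i} w_{il}\phi(x_l)$ of degree less than $d$.

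**Definition 1.** A *relabeling* is a map $(\gamma x)_i=\lambda_ix_{\pi(i)}+\mu_i$, where $\pi$ is a permutation and $\lambda_i\ne0$. The *symmetry group* $\Gamma$ consists of the relabelings that carry solutions of (1) to solutions. We put $\Gamma_h=\{\gamma\in\Gamma:h\circ\gamma=h\}$.

### 2.2 Observability and the Koopman Generator

Let $\mathcal L=\sum F_i\,\partial/\partial x_i$ be the Koopman generator. Two states have the *same output* if their measurements agree for all small times. By analyticity, this means that all the polynomials $\mathcal L^Nh$ agree at the two states. By the Hilbert basis theorem, finitely many $N$ suffice.

The components of the $\mathcal L^Nh$ generate the *observation field* $\mathcal E_h\subseteq\mathbb C(x)$. Its transcendence degree equals the rank of the Jacobian of $(h,\mathcal Lh,\dots,\mathcal L^{n-1}h)$ at almost every state [11]. The *rank condition* holds at a state if this Jacobian has rank $n$ there. A real system is locally weakly observable wherever the rank condition holds [17].

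### 2.3 Large Solutions in Complex Time

Put $m=d-1$. Rescaling and translating the coordinates affects neither (A1) nor (A2), and brings (1) to the normal form

$$m\dot x_i=f_i(x_i)+g_i(x),\qquad f_i(z)=z^d+\sum_{r=2}^d b_{ir}z^{d-r},\qquad g_i=\sum_{|\kappa|\le m}a_{i\kappa}x^\kappa .\tag{2}$$

Here each monomial of $g_i$ contains a variable other than $x_i$. Let $\mathcal G$ be the group of monomial matrices whose nonzero entries are $m$-th roots of unity. It preserves the form (2). Comparing terms of degrees $d$ and $d-1$ shows that every relabeling between normal forms lies in $\mathcal G$. In particular, $\Gamma$ is finite.

Write $p=(b,a)$ for the vector of all coefficients. For complex $\varepsilon\ne0$, the function $X(\tau)=\varepsilon x(\varepsilon^m\tau)$ solves (2) with coefficients

$$p^\varepsilon=(\varepsilon^rb_{ir},\ \varepsilon^{d-|\kappa|}a_{i\kappa}),$$

and its output is $h(X/\varepsilon)$. We therefore study (2) for small $p$. At $p=0$, the solution with initial state $\xi$ is

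$$X_i^0(\tau)=\xi_i(1-\tau/t_i)^{-1/m},\qquad t_i=\xi_i^{-m}.$$

Fix $n$ open discs whose closures avoid $0$ and subtend disjoint angles at $0$. Let $B$ be the set of all $\xi$ for which each $t_i$ lies in the $i$-th disc. For each $l$, the closure $\overline B$ is contained in

$$\Omega_l=\{\xi\in(\mathbb C^*)^n:\ t_i\notin[0,t_l]\text{ for }i\ne l\}.$$

This set is connected, since in the coordinates $\xi_l,\ \xi_i/\xi_l$ it is a product of $\mathbb C^*$ and copies of $\mathbb C^*$ with radial slits. Fix a connected open set $V_l\supset\overline B$ that is relatively compact in $\Omega_l$. Fix $\delta\in(0,1/8)$ such that $|t_i-t_l|>8\delta|t_l|$ on $V_l$ for all $i\neq l$.

**Lemma 1.** *For $\xi\in V_l$ and small $p$, uniformly in $\xi$, there is a holomorphic function $T_l(\xi,p)=t_l+O(|p|)$ with the following properties.*

*(a) The solution continues analytically along $[0,(1-\delta)t_l]$, and from there to the spiral sector*

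$$\Sigma_l:\quad \tau=T_l-t_le^{-z},\qquad |e^{-z}|<2\delta,\quad|\mathrm{Im}\,z|<3\pi .$$

*(b) There is a curve $\tau(s)$, $s\ge0$, from $0$ to $T_l$, which ends in $\Sigma_l$ and depends holomorphically on $(\xi,p)$. Along it, $d\tau/ds=O(e^{-s})$ and*

$$X_l=\xi_le^{s/m},\qquad X_i=v_is+\eta_i+O(e^{-s/2m})\quad(i\ne l).$$

*The $v_i$ depend only on $p$, and $\xi\mapsto\eta\in\mathbb C^{n-1}$ is a holomorphic submersion.*

**Proof.** Use $s$, defined by $X_l=\xi_le^{s/m}$, as the independent variable. With $Q=X_l^{-d}(f_l+g_l)-1$, the equations become

$$\frac{d\tau}{ds}=\frac{t_le^{-s}}{1+Q},\qquad \frac{dX_i}{ds}=\frac{t_le^{-s}(f_i+g_i)}{m(1+Q)}\quad(i\ne l).$$

We solve them on $\Delta=[0,\infty)\cup\{|e^{-s}|<4\delta,\ |\mathrm{Im}\,s|<4\pi\}$. At $p=0$ we have $\tau=t_l(1-e^{-s})$. This stays away from the other $t_i$, so the $X_i^0$ with $i\ne l$ are bounded on $\Delta$.

Put $R=\mathrm{Re}\,s$ and $v_i=a_{i,me_l}/m$. As long as $R\ge1$ and $|X_i|\le R$ for all $i\ne l$, the degree restrictions give

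$$Q=O(|p|e^{-R/m}),\qquad dX_i/ds=v_i+O(R^de^{-R/m}).\tag{3}$$

Choose $R_0$ so large that the last error is below $1/4$ for $R\ge R_0$, and that $|X_i^0|<R_0/2$ on $\Delta$ for $i\neq l$. For small $p$, continuous dependence gives the solution on $\Delta\cap\{R\le R_0\}$, with $|X_i|<R_0$. Beyond that, the bound $|dX_i/ds|<1/2$ preserves $|X_i|<R$ along horizontal half-lines. The solution therefore exists on all of $\Delta$.

By (3), the limits $T_l=\lim\tau$ and $\eta_i=\lim(X_i-v_is)$ exist uniformly, so they are holomorphic. At $p=0$ we have $\eta_i^{-m}=t_i-t_l$. Hence $\eta$ is a submersion for small $p$, which proves (b).

Finally, $T_l-\tau(s)=t_le^{-s}(1+O(|p|))$, that is, $z=s+O(|p|)$. By Rouché's theorem this map has a holomorphic inverse on the smaller half-strip in (a). ∎

Consider the loop that follows $[0,(1-\delta)t_l]$, goes once around the circle $|\tau-t_l|=\delta|t_l|$, and returns to $0$. Let $\sigma_l\xi$ be the state obtained by continuing the solution along this loop. It is holomorphic in $(\xi,p)$. At $p=0$, the map $\sigma_l$ multiplies $\xi_l$ by an $m$-th root of unity and fixes the other coordinates.

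We call the output *regular at node $l$* if, on the part of $\Sigma_l$ near $T_l$, it agrees with a function holomorphic at $T_l$. Otherwise it is *singular at node $l$*. A regular output is bounded near $T_l$. By the identity theorem it is also single-valued on $\Sigma_l$, so $\xi$ and $\sigma_l\xi$ have the same output.

**Lemma 2.** *Let $\xi,\tilde\xi\in V_l$ be states of two networks with coefficients $p,\tilde p$ and arbitrary polynomial measurements. Suppose that they have the same output, and that the first is singular at node $l$. If $|p|$, $|\tilde p|$ and $|t_l-\tilde t_l|$ are below a fixed threshold, then $T_l(\xi,p)=T_l(\tilde\xi,\tilde p)$.*

**Proof.** Call these numbers $T$ and $\tilde T$, and suppose that they differ. The half-line from $\tilde T$ through $T$ meets the circle $|\tau-t_l|=\delta|t_l|$ at a point $\tau_1$. Continue both solutions along $[0,(1-\delta)t_l]$, along the shorter arc to $\tau_1$, and then straight towards $T$. The last segment is radial in both spiral sectors and avoids $\tilde T$. The second solution, and hence the common output, is therefore holomorphic at $T$. This is a contradiction. ∎

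We next measure how a loop around node $l$ shifts the blow-up time of a node $j\ne l$. For $\xi\in B$, put

$$\Theta_{jl}(\xi,p)=T_j(\sigma_l\xi,p)-T_j(\xi,p).$$

Let $C$ be the contour that runs from $T_j(\xi,p)$ to $0$, around the loop, and out to $T_j(\sigma_l\xi,p)$. Its two ends are the curves of Lemma 1(b). Along $C$, $|X_j|$ is bounded below, so $U_j(X_j)=\int_{X_j}^\infty m\,dz/f_j(z)$ is well defined for small $p$. The function $\tau+U_j(X_j)$ has derivative $-g_j/f_j$ and tends to the blow-up time at each end. Hence

$$\Theta_{jl}=-\sum_\kappa a_{j\kappa}I_\kappa,\qquad I_\kappa=\int_C\frac{X^\kappa}{f_j(X_j)}\,d\tau .\tag{4}$$

By Lemma 1(b), these integrals converge uniformly and are holomorphic in $(\xi,p)$. At $p=0$ they equal

$$J_\kappa(\xi)=\int_C (X^0)^\kappa\,(X_j^0)^{-d}\,d\tau ,$$

which we define for all $\kappa\in\mathbb Z^n$ with $\kappa_j\le m$. The dependence of $I_\kappa$ and $J_\kappa$ on $j,l$ is suppressed.

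Finally, put $\theta_i=\xi_i(T_i/t_i)^{-1/m}$, so that $\theta_i^{-m}=T_i$. The map $\xi\mapsto\theta$ is holomorphic and $O(|p|)$-close to the identity. We may therefore use $(\theta,p)$ as local coordinates.

**Lemma 3.**

*(a) In a linear relation among the $J_\kappa$ on $B$, with constant coefficients, the terms in each class of $\kappa$ modulo $m$ sum to zero separately.*

*(b) $J_\kappa=0$ if $\kappa_l\in\{0,-m,-2m,\dots\}$.*

*(c) $J_\kappa\not\equiv0$ on $B$ if $1\le\kappa_l\le m$.*

*(d) With $\theta$ held fixed, at $p=0$,*

$$\frac{\partial I_\kappa}{\partial b_{ir}}=-\frac{\kappa_i+(r-1)\delta_{ij}}{m+r}\,J_{\kappa-re_i}.$$

**Proof.** (a) Multiplying the $\xi_i$ by $m$-th roots of unity $\omega_i$ preserves $B$ and multiplies $J_\kappa$ by $\omega^\kappa\omega_j^{-1}$. Distinct characters are linearly independent.

(b) The integrand is holomorphic at $t_l$. The loop contributes nothing, and the two ends cancel.

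(c) For $i\ne j,l$, replace $t_i$ by $\Lambda t_i$ and let $\Lambda$ increase from $1$ to $\infty$. These points never meet $C$, once its circle is shrunk if necessary. Thus $J_\kappa$ continues analytically, and $X_i^0/\xi_i\to1$ uniformly on $C$. Consequently $J_\kappa/\prod_{i\ne j,l}\xi_i^{\kappa_i}$ tends to a nonzero multiple of

$$E(\alpha,\rho)=\int_C(t_j-\tau)^\alpha(t_l-\tau)^{-\rho}d\tau,\qquad \alpha=\frac{d-\kappa_j}{m}>0,\quad\rho=\frac{\kappa_l}{m}.\tag{5}$$

For $\rho=1$, this is a nonzero residue. For $0<\rho<1$, collapse the circle. The result is $e^{\pm2\pi\sqrt{-1}\rho}-1$ times the integral from $t_l$ to $t_j$. That integral is a nonzero multiple of $\int_0^1u^\alpha(1-u)^{-\rho}du>0$.

(d) When $a=0$, we have $\tau+U_i(X_i)=T_i$. Hence $X_i=\psi_i(X_i^0(\tau;\theta))$, where $\psi_i$ is the solution of $U_i(\psi_i(z))=z^{-m}$ close to $z$. Differentiating this identity gives $f_i(\psi_i)=z^d\psi_i'$, and therefore

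$$\frac{\psi_i(z)}z=1-\sum_r\frac{b_{ir}}{m+r}z^{-r}+O(|b|^2),$$

uniformly for $|z|$ bounded below. The integrand of $I_\kappa$ is $\psi(X^0)^\kappa/\big((X_j^0)^d\psi_j'(X_j^0)\big)$. The endpoints of $C$ depend only on $\theta$, so by Cauchy's theorem we may hold $C$ fixed. Expanding to first order in $b$ gives the formula. ∎

## 3. Observability from Singularities

We first show that no cancellation can hide a blow-up from the sensors.

**Lemma 4.** *Assume (A1). For every sufficiently small $\varepsilon\ne0$, there is a dense open set $B_\varepsilon\subseteq B$ of initial states for which the output $h(X/\varepsilon)$ of the network $p^\varepsilon$ is singular at every node.*

**Proof.** Let $S_\varepsilon$ consist of the measured nodes, together with the nodes $l$ for which $\xi$ and $\sigma_l\xi$ have different outputs for some $\xi\in V_l$.

We claim that for $l\in S_\varepsilon$ the output is singular at $l$ on a dense open subset of $B$. For nodes of the second kind, this follows from the identity theorem on the connected set $V_l$. Suppose that $l$ is measured. Take a component of $h(X/\varepsilon)$ that depends on $X_l$, and let $H$ be its leading coefficient in $X_l$. By Lemma 1(b), $H(\eta)\ne0$ on a dense open set. There $H(vs+\eta)$ is a nonzero polynomial in $s$, while $X_l$ grows exponentially. The output is then unbounded, and the claim follows.

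It remains to show that $S_\varepsilon$ contains every node. Suppose instead that $S_\varepsilon$ equals a fixed proper subset $S$ along a sequence $\varepsilon\to0$. For $j\in S$ and $l\notin S$, the states $\xi$ and $\sigma_l\xi$ have the same output. Lemma 2, applied at node $j$, gives $\Theta_{jl}=0$ on a dense subset of $B$, and hence on $B$.

Call $a_{i\kappa}$ *external* if $i\in S$ and $x^\kappa$ contains a variable outside $S$. By (A1), some external coefficient is nonzero. Choose one, $a_{j\kappa^*}$, with $k^*=|\kappa^*|$ maximal, and choose $l\notin S$ with $\kappa^*_l\ge1$.

Suppose that $\kappa$ is supported in $S$. If all external coefficients are set to zero, the coordinates in $S$ solve a closed system. That system is a small perturbation of the one at $p=0$, so its solution is holomorphic inside the loop around $t_l$. Then $I_\kappa=0$. It follows that $I_\kappa(\xi,p^\varepsilon)=O(\varepsilon^{d-k^*})$, and the corresponding term of (4) is $O(\varepsilon^{d-k^*+1})$.

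Divide (4) by $\varepsilon^{d-k^*}$ and let $\varepsilon\to0$. Using Lemma 3(b), we obtain

$$\sum_{|\kappa|=k^*,\ \kappa_l\ge1}a_{j\kappa}J_\kappa=0\quad\text{on }B.$$

The exponents in this sum satisfy

$$1\le\kappa_l\le m,\qquad 0\le\kappa_i\le m-1\quad(i\ne l),\tag{6}$$

so they are pairwise incongruent modulo $m$. Lemma 3(a),(c) now gives $a_{j\kappa^*}=0$, a contradiction. ∎

**Theorem 1.** *The network (1) satisfies the rank condition at almost every state if and only if (A1) holds. If (A1) fails, every state shares its output with a whole line of states.*

**Proof.** If a node has no path to a measured node, its variable occurs in no $\mathcal L^Nh$. This gives the last assertion and the necessity of (A1).

Assume (A1), and fix a small $\varepsilon$ and $\xi\in B_\varepsilon$. By Lemma 2, a nearby state with the same output has the same $T_1,\dots,T_n$. These are local coordinates, so that state is $\xi$. For large $N$, the polynomial map $(h,\dots,\mathcal L^Nh)$ thus has a fiber with an isolated point. By the theorem on fiber dimensions, its image has dimension $n$. Hence $\mathcal E_h$ has transcendence degree $n$. ∎

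Theorem 1 distinguishes a state from its neighbors. To treat distant states, we compare (1) with a second network $(\tilde F,\tilde h)$ of degree $d$, in normal form, with $\tilde n\le n$ nodes. The pairs $(x,\tilde x)$ with the same output form an algebraic set. We call an irreducible component $Z$ *dominant* if its projection to the $x$-space has dense image. For almost every $x$, every such pair lies on a dominant component.

Let $Z_\infty$ be the set of limits of sequences $(\xi^\nu,\tilde\xi^\nu)\in\varepsilon_\nu Z$ with $0\neq\varepsilon_\nu\to0$. It is the cone over the points at infinity of the projective closure of $Z$, so it is algebraic.

**Lemma 5.** *Assume (A1), and let $Z$ be dominant. Then $\tilde n=n=\dim Z$, and the following hold.*

*(a) For almost every $\xi$, if $(\xi^\nu,\tilde\xi^\nu)\in\varepsilon_\nu Z$ with $\varepsilon_\nu\to0$ and $\xi^\nu\to\xi$, then $\tilde\xi^\nu$ is bounded.*

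*(b) If $(\xi,\tilde\xi)\in Z_\infty$ and $\xi\in B$, then $\tilde\xi=M\xi$ for some $M\in\mathcal G$.*

**Proof.** In the function field $\mathbb C(Z)\supseteq\mathbb C(x)$ we have $\mathcal L^Nh(x)=\tilde{\mathcal L}^N\tilde h(\tilde x)$ for all $N$. By Theorem 1, these elements generate a field of transcendence degree $n$. Hence $\tilde n=n$, the $\tilde x_i$ are algebraically independent, and $\mathbb C(Z)$ is finite over $\mathbb C(x)$.

Extend $\mathcal L$ to its unique derivation $D$ on $\mathbb C(Z)$. Differentiating the identities above gives

$$\sum_i(\partial_i\tilde{\mathcal L}^N\tilde h)(\tilde x)\,\big(D\tilde x_i-\tilde F_i(\tilde x)\big)=0\quad\text{for all }N.$$

This linear system has rank $n$, so $D\tilde x=\tilde F(\tilde x)$.

(a) The substitution $x=\xi/\varepsilon$ embeds $\mathbb C(x)$ in the algebraically closed field of Puiseux series in $\varepsilon$ over $\overline{\mathbb C(\xi)}$. Take any extension of this embedding to $\mathbb C(Z)$. By uniqueness, $D$ corresponds to the coefficientwise derivation

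$$\varepsilon^{-m}\sum_i\varepsilon^dF_i(\xi/\varepsilon)\,\partial/\partial\xi_i,$$

which raises pole orders by at most $m$. Let $\tilde x_i$ have the largest pole order, say $\mu$. If $\mu>1$, then $\tilde F_i(\tilde x)$ has pole order $d\mu>\mu+m$, which is impossible.

Thus every conjugate of every $\tilde x_i$ has pole order at most one. In the minimal equation $\tilde x_i^N+\sum_u A_u(x)\tilde x_i^{N-u}=0$, the rational function $A_u$ therefore has degree at most $u$. The numbers $\varepsilon_\nu^uA_u(\xi^\nu/\varepsilon_\nu)$ stay bounded whenever the leading forms of the denominators do not vanish at $\xi$. This proves (a).

(b) The projection $Z\to\mathbb C^n$ is a local biholomorphism on a dense open subset of $Z$. We may therefore perturb a sequence converging to $(\xi,\tilde\xi)$ so that $\xi^\nu\in B_{\varepsilon_\nu}$.

The limiting second solution is $\tilde\xi_i(1-\tau\tilde\xi_i^m)^{-1/m}$. Its singular points are the numbers $\tilde\xi_i^{-m}$ with $\tilde\xi_i\ne0$. Suppose that some $t_l$ is not among them. Choose a small disc about $t_l$, and a path from $0$ into this disc close to $[0,t_l]$, both avoiding those points. For large $\nu$, the second solution is holomorphic along the path and throughout the disc, which contains $T_l$. The common output is then regular at node $l$, contrary to Lemma 4.

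The $n$ distinct numbers $t_l$ are thus a permutation of the $\tilde\xi_i^{-m}$, which proves (b). ∎

**Corollary 1.** *Under (A1), the output of almost every state is produced by at most $(d-1)^n\,n!$ states, whatever the degree of $h$.*

**Proof.** Take the second network equal to the first, and let $N$ be the number of such states for almost every $x$. Choose $\xi\in B$ satisfying Lemma 5(a) for all dominant components. Choose $\xi^\nu\in B_{\varepsilon_\nu}$ converging to $\xi$, each with $N$ distinct partners on these components.

Along a subsequence, each partner converges to some $M\xi$ with $M\in\mathcal G$. If two have the same $M$, relabel the second network by $M^{-1}$. By Lemma 2, both partners then have the same blow-up times for large $\nu$, so they coincide. Hence $N\le|\mathcal G|=m^nn!$. ∎

The bound is attained by $\dot x_i=x_i^d$ with $h=\sum x_i^{d-1}$.

## 4. Discrete Symmetries, Koopman-Invariant Fields, and Observability

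Lemma 5 says that large indistinguishable states are approximately related by a relabeling. We now use the shifts $\Theta_{jl}$ to show that the relation is exact.

**Theorem 2.** *Let (1) satisfy (A1) and (A2). Let $(\tilde F,\tilde h)$ be any network of degree $d$ with at most $n$ nodes. For almost every $x$, the following holds. If a state $\tilde x$ of the second network has the same output as $x$, then that network has $n$ nodes and $\tilde x=\gamma x$. Here $\gamma$ is a relabeling that carries $F$ to $\tilde F$ and satisfies $\tilde h\circ\gamma=h$.*

**Proof.** Put both networks in normal form. It suffices to show that each dominant component $Z$ is the graph of such a relabeling.

*Step 1: matching the blow-up times.* By Lemma 5, the finitely many algebraic sets $\{\xi:(\xi,M\xi)\in Z_\infty\}$, $M\in\mathcal G$, cover a dense open subset of $B$. One of them is therefore $\mathbb C^n$. After relabeling the second network, we may assume that $Z_\infty$ contains the diagonal.

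Fix any $\xi\in B$, and a sequence $(\xi^\nu,\tilde\xi^\nu)\in\varepsilon_\nu Z$ converging to $(\xi,\xi)$. Each $\sigma_l$ is a local biholomorphism. As in Lemma 5(b), we may thus arrange that $\xi^\nu$ and all $\sigma_l\xi^\nu$ lie in $B_{\varepsilon_\nu}$. If $Z$ is not the diagonal, we also arrange that $\xi^\nu\ne\tilde\xi^\nu$.

Equality of outputs persists under continuation around each loop. By Lemma 2, for large $\nu$ the two solutions have the same $T_j$ and the same $\Theta_{jl}$. In particular, they have the same coordinates $\theta^\nu$, and $\theta^\nu\to\xi$.

If $\tilde p=p$, this forces $\tilde\xi^\nu=\xi^\nu$. Then $Z$ is the diagonal and $\tilde h=h$, as required. It remains to exclude $\tilde p\ne p$.

*Step 2: the first difference.* Suppose that $\tilde p\neq p$. Let $r$ be the least integer such that $\tilde b_{ir}\ne b_{ir}$ for some $i$, or $\tilde a_{i\kappa}\ne a_{i\kappa}$ for some $i$ and some $\kappa$ with $|\kappa|=k-r$. Put $\beta_i=(b_{ir}-\tilde b_{ir})/(m+r)$ if $2\le r\le d$, and $\beta_i=0$ otherwise. By (4), with $\varepsilon=\varepsilon_\nu$ and $\theta=\theta^\nu$,

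$$\sum_\kappa\varepsilon^{d-|\kappa|}\Big[(\tilde a_{j\kappa}-a_{j\kappa})I_\kappa(\theta,\tilde p^\varepsilon)+a_{j\kappa}\big(I_\kappa(\theta,\tilde p^\varepsilon)-I_\kappa(\theta,p^\varepsilon)\big)\Big]=0 .$$

Since $k<d$, every entry of $\tilde p^\varepsilon-p^\varepsilon$ is $O(\varepsilon^{r+1})$, except for the entries $\varepsilon^r(\tilde b_{ir}-b_{ir})$. Divide by $\varepsilon^{d-k+r}$, pass to the limit, and apply Lemma 3(d). For all $j\ne l$, we obtain the following identity on $B$:

$$\sum_{|\kappa'|=k-r}(\tilde a_{j\kappa'}-a_{j\kappa'})J_{\kappa'}+\sum_{|\kappa'|=k}a_{j\kappa'}\sum_i\big(\kappa'_i+(r-1)\delta_{ij}\big)\beta_i\,J_{\kappa'-re_i}=0.\tag{7}$$

The second sum is absent when $\beta=0$. Terms with $\kappa'_l=0$ vanish, either by Lemma 3(b) or because their coefficient is zero. All remaining $\kappa'$ satisfy (6).

If $\beta=0$, then Lemma 3(a),(c), applied for every $j\ne l$, gives $\tilde a_{j\kappa'}=a_{j\kappa'}$ whenever $|\kappa'|=k-r$. This contradicts the choice of $r$. Hence $\beta\ne0$ and $2\le r\le d$.

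*Step 3: isolating one class.* Choose $j$ with $|\beta_j|$ maximal. By (A2), there is $\kappa$ with $|\kappa|=k$ and $a_{j\kappa}\ne0$. Choose $l\ne j$ with $\kappa_l\ge1$, and put $\chi=\kappa_j\in\{0,1\}$. We list the terms of (7) in the class of $\kappa-re_j$ modulo $m$.

- In the first sum, (6) would force $\kappa'_i=\kappa_i$ for all $i\ne j$. Then $\kappa'_j=\chi-r<0$, so there is no such term.
- In the second sum with $i=j$, (6) forces $\kappa'=\kappa$.
- In the second sum with $i\ne j$, (A2) gives $\kappa'_j=\chi$. Such a term occurs only if $m$ divides $r$, and then (6) again forces $\kappa'=\kappa$.

If $m$ does not divide $r$, Lemma 3(a) gives $(\chi+r-1)\beta_jJ_{\kappa-re_j}=0$, contrary to Lemma 3(c). So $m$ divides $r$, and

$$(\chi+r-1)\beta_jJ_{\kappa-re_j}+\sum_{i\ne j}\kappa_i\beta_iJ_{\kappa-re_i}=0.\tag{8}$$

If $\kappa_l=m$, then $\kappa=me_l$. The sum in (8) vanishes by Lemma 3(b), and we reach the same contradiction. Thus $1\le\kappa_l<m$. In particular $m\ge2$, and $r\le m+1$ forces $r=m$.

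*Step 4: the case $r=m$.* Since $(X_i^0)^{-m}=t_i-\tau$, equation (8) reads

$$\int_C(X^0)^\kappa(X_j^0)^{-d}\Big[(\chi+m-1)\beta_j(t_j-\tau)+\sum_{i\ne j}\kappa_i\beta_i(t_i-\tau)\Big]d\tau=0 .$$

Take the limit $\Lambda\to\infty$ used in Lemma 3(c), with $\alpha$ and $\rho$ as in (5). The term of order $\Lambda$ gives $\sum_{i\ne j,l}\kappa_i\beta_it_i=0$ on $B$. Hence $\kappa_i\beta_i=0$ for $i\ne j,l$, and the limit is

$$(\chi+m-1)\beta_j\,E(\alpha+1,\rho)+\kappa_l\beta_l\,E(\alpha,\rho-1)=0 .$$

The function $(t_j-\tau)^{\alpha+1}(t_l-\tau)^{1-\rho}$ vanishes at both ends of $C$. Integrating its derivative gives

$$(\alpha+1)E(\alpha,\rho-1)+(1-\rho)E(\alpha+1,\rho)=0.$$

Since $E(\alpha+1,\rho)\ne0$, we conclude that

$$\beta_j=\frac{\kappa_l\,(m-\kappa_l)}{(\chi+m-1)(2m+1-\chi)}\;\beta_l .$$

The factor lies strictly between $0$ and $1$. This contradicts the maximality of $|\beta_j|>0$, so $\tilde p=p$. ∎

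### 4.1 Symmetry as the Only Obstruction

Comparing the network with itself gives the converse that we set out to prove.

**Theorem 3.** *Let (1) satisfy (A1) and (A2). For almost every $x$, the set of all states with the same output as $x$ is the orbit $\Gamma_hx$. Moreover,*

$$\mathcal E_h=\mathbb C(x)^{\Gamma_h}.$$

*For a real network and almost every real $x$, the real states with the same output form the orbit of $x$ under the real elements of $\Gamma_h$.*

**Proof.** States in one orbit have the same output, and Theorem 2 gives the converse. The degree $[\mathbb C(x):\mathcal E_h]$ is the number of points in a general fiber of $(h,\dots,\mathcal L^Nh)$, for large $N$. This number is $|\Gamma_h|$, because the finite group $\Gamma_h$ acts freely at almost every state. The fixed field $\mathbb C(x)^{\Gamma_h}$ contains $\mathcal E_h$ and has the same index, so the two fields are equal. Finally, a nonreal relabeling takes real values only on a proper affine subset of $\mathbb R^n$. ∎

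In Theorem 3 only the true state must avoid the exceptional set; the competing state is arbitrary. When $\Gamma_h$ is trivial, the state is a rational function of the output and finitely many of its derivatives.

**Corollary 2.** *Suppose that (A2) holds and the graph is strongly connected. Then $H\mapsto\mathbb C(x)^H$ is a bijection from the subgroups of $\Gamma$ onto the $\mathcal L$-invariant subfields of $\mathbb C(x)$, other than $\mathbb C$, that are generated over $\mathbb C$ by polynomials.*

**Proof.** Such a subfield is finitely generated, so it equals $\mathcal E_h$ for a nonconstant polynomial map $h$. Strong connectivity gives (A1), and Theorem 3 shows that it is a fixed field. Conversely, $\mathbb C(x)^H$ is generated by invariant polynomials, and it is $\mathcal L$-invariant because $H$ commutes with $\mathcal L$. By Galois theory, it determines $H$. ∎

We now count sensors for the real network

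$$\dot x_i=f(x_i)+\sum_{l\ne i}w_{il}(x_l-x_i),\qquad w_{il}\ge0 .\tag{9}$$

**Corollary 3.** *Let $f$ be any real polynomial of degree at least two, and let the weighted graph be strongly connected with $n\ge2$.*

*(a) Every nonconstant polynomial measurement makes (9) locally weakly observable at almost every state.*

*(b) Measuring the nodes of a nonempty set $S$ determines almost every real state exactly up to the automorphisms of the weighted graph that fix each node of $S$.*

*(c) The single measurement $y=\sum_i i\,x_i$ determines almost every real state uniquely.*

**Proof.** Part (a) is Theorem 1. For the other parts, (A2) holds with $k=1$, so it remains to find the real symmetries.

Comparing terms of degree $d$ gives $\lambda_i=\pm1$. Comparing coupling terms gives $w_{il}\lambda_l=\lambda_iw_{\pi(i)\pi(l)}$. The weights are nonnegative and the graph is connected, so $\pi$ is an automorphism and all $\lambda_i$ are equal.

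Invariance of either measurement forces $\lambda_i=1$. It also forces $\pi$ to fix $S$ pointwise in (b), and to be the identity in (c). The permutation $\pi$ is itself a symmetry, so the translation by $\mu$ is one too. Comparing terms of degree $d-1$ gives $\mu=0$. Theorem 3 now applies. ∎

The least size of a set $S$ with trivial pointwise stabilizer is the *determining number* of the graph [18]. By Corollary 3, it is the minimum number of node sensors needed to recover almost every state, except that an asymmetric graph still needs one.

## 5. Illustrative examples

*Example 1 (rotations, reflections and multiplicities).* Consider (9) with $\deg f\ge2$ and equal weights on a ring of $n\ge3$ nodes. If the ring is directed, its automorphisms are rotations, and no nontrivial rotation fixes a node. One node therefore determines almost every state. If the ring is undirected, one node determines almost every state up to a single mirror image, and a sensor at an adjacent node removes the ambiguity. For these networks, the distinction reported in [1,5] comes down to whether a symmetry fixes the sensor.

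Now take $f(x)=-x-x^3$ on the ten-dimensional hypercube, which has $1024$ nodes, with edge weight $0<w<1/20$. The Jacobian at the origin has eigenvalues $-1-2wu$ with multiplicities $\binom{10}{u}$, for $0\le u\le10$. They lie in $(-2,-1]$ and are therefore nonresonant. By Poincaré's linearization theorem, there is a Koopman eigenvalue with at least $252$ independent local eigenfunctions, and the rank condition at the origin requires at least $252$ measurements.

Yet five node sensors determine almost every state. Place one at the zero vertex, whose stabilizer permutes the ten coordinates. Place the other four at the rows of a $4\times10$ binary matrix with distinct columns. One linear measurement also suffices, by Corollary 3(c).

*Example 2 (linear networks and exceptional states).* Consider (9) on the path with six nodes and unit weights, with $y=x_2$. No nontrivial automorphism fixes the sensor. However, $v=(1,0,-1,-1,0,1)^\top$ is a Laplacian eigenvector with $v_2=0$. If $f=0$, then $x$ and $x+v$ always have the same output. If $\deg f\ge2$, almost every state is determined uniquely. The assumption $d\ge2$ is therefore sharp.

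If $f$ is odd, the line spanned by $v$ is invariant and produces zero output. Hence "almost every" cannot be replaced by "every".

*Example 3 (the other hypotheses).* Interactions of degree $d$ cannot be allowed in Theorem 1. The system $\dot x_i=x_i\sum_lx_l$ has a complete graph, but $y=\sum_lx_l$ satisfies the closed equation $\dot y=y^2$.

Rational measurements cannot be allowed either. The network $\dot x_1=x_1^3+x_2$, $\dot x_2=x_2^3+x_1$ satisfies (A2), but $(x_1^2-x_2^2)/(1+x_1x_2)^2$ is constant along its solutions.

Finally, (A2) cannot be dropped from Theorem 3. Put $z_i=x_i^3-3x_i$ and consider the network of degree ten

$$\dot x_i=(x_i^2-4)(x_i^2-1)(z_i^2+z_{3-i}),\quad i=1,2,\qquad y=z_1 .$$

Then $\dot z_i=3(z_i^2-4)(z_i^2+z_{3-i})$, so the nine states above a general point $(z_1,z_2)$ have the same output. An element of $\Gamma_h$ preserves $z_1$ and $\dot z_1$, and hence $z_2$. The only affine substitution that preserves $x^3-3x$ is the identity, so $\Gamma_h$ is trivial.

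## 6. Concluding Remarks

For networks of the form (1) with polynomial measurements, reachability decides local observability at almost every state. Under (A1) and (A2), a finite symmetry group accounts for all the remaining ambiguity at almost every state. Repeated eigenvalues still matter at special states such as equilibria, but they do not set the number of sensors needed for a typical state.

The proofs do not describe the exceptional set, and they give no bound on sensitivity to noise. They also rely on the top-degree terms $c_ix_i^d$, so they do not cover the oscillator model of [1] or the neuron model of [5]. A further problem is to classify the finite ambiguity when (A2) fails. Example 3 suggests that it may always come from permutations and algebraic substitutions at individual nodes.

## References

[1] A. Mesbahi, J. Bu, M. Mesbahi. Nonlinear observability via Koopman analysis: characterizing the role of symmetry. *Automatica* 124, 2021.

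[2] A. Rahmani, M. Ji, M. Mesbahi, M. Egerstedt. Controllability of multi-agent systems from a graph-theoretic perspective. *SIAM J. Control Optim.* 48, 2009.

[3] Y.-Y. Liu, J.-J. Slotine, A.-L. Barabási. Observability of complex systems. *Proc. Natl. Acad. Sci. USA* 110, 2013.

[4] A. Shirin, D. F. Rios, F. Sorrentino. Observability of nonlinear complex networks in the presence of symmetries: a graphical approach. arXiv:1308.5261.

[5] A. J. Whalen, S. N. Brennan, T. D. Sauer, S. J. Schiff. Observability and controllability of nonlinear networks: the role of symmetry. *Phys. Rev. X* 5, 2015.

[6] D. Aeyels. Generic observability of differentiable systems. *SIAM J. Control Optim.* 19, 1981.

[7] F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.

[8] R. Joly. Observation and inverse problems in coupled cell networks. *Nonlinearity* 25, 2012.

[9] R. Joly, M. Percie du Sert. Generic balanced synchrony patterns in network dynamics. Preprint.

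[10] R. Jaoui. On the density of strongly minimal algebraic vector fields. arXiv:2301.06362.

[11] S. Diop, M. Fliess. On nonlinear observability. *Proc. European Control Conference*, 1991.

[12] A. Demin, G. Pogudin, C. Rackauckas. Observable functions of rational ODE models and how to find them. arXiv:2609.06134.

[13] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

[14] F. Albertini, E. D. Sontag. State observability in recurrent neural networks. *Systems Control Lett.* 22, 1994.

[15] E. L. Ince. *Ordinary Differential Equations*, Chapter XIV. Dover, 1956.

[16] S. L. Ziglin. Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics I. *Funct. Anal. Appl.* 16, 1982.

[17] R. Hermann, A. J. Krener. Nonlinear controllability and observability. *IEEE Trans. Automat. Control* 22, 1977.

[18] D. L. Boutin. Identifying graph automorphisms using determining sets. *Electron. J. Combin.* 13, 2006.
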